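\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\qed}{\hfill\rule{1.1ex}{1.1ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Convergence for Distributed Optimization\\
Over Dependent Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the distributed subgradient method over random networks whose weight matrices may depend on the whole past, are row-stochastic, and are column-stochastic only in conditional expectation. Aghajan and Touri proved that, under a conditional connectivity assumption, all agents converge almost surely to a common minimizer. We give a short proof of this theorem that uses no products of stochastic matrices and no rate of consensus. One Lyapunov function yields both agreement and optimality, through an exact identity for a single step and a Poincar\'e-type inequality for a single time window. The proof also removes two conditions on the step-sizes, and its constants are polynomial in the network parameters.
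\end{abstract}

\section{Introduction}

Many tasks in sensor networks \cite{RN} and multi-robot coordination \cite{BCM} require a group of agents to solve an optimization problem without a coordinator. In the basic model, each of $n$ agents holds a private convex function $f_i$, and the agents must agree on a minimizer of $F=\sum_{i=1}^n f_i$ by talking to their neighbors.

In the method of Nedi\'c and Ozdaglar \cite{NO}, every agent repeatedly averages the estimates that it receives and takes a subgradient step on its own function. The classical analysis needs doubly stochastic weights, and this remains so for the random networks of \cite{LO}. Such weights are hard to maintain when links are one-way or unreliable. One remedy is to change the algorithm, as in subgradient-push \cite{NOl}. Another is to ask for column-stochasticity only in expectation, as in broadcast gossip \cite{Nbroadcast} and, for smooth objectives under a one-step mean-square contraction condition, in \cite{MBF}.

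Aghajan and Touri \cite{AT} carried the second approach over to weights that depend on the past and are connected only in conditional expectation over time windows. Their proof treats agreement and optimization separately. It shows that products of the weight matrices mix geometrically fast in expectation, deduces a second-moment rate for the disagreement, obtains an almost sure rate by a stopping-time argument, and then studies the network average as a perturbed subgradient iteration. This takes thirteen lemmas, and we know of no other proof in the same generality. Related results on dependent networks make the same separation under different hypotheses: \cite{LFF} uses a vanishing consensus gain, and \cite{VVMT} uses doubly stochastic weights that contract the disagreement in conditional mean at every step.

In this paper, we prove the theorem of \cite{AT} with two elementary lemmas. We follow the sum of the squared distances from the agents to a minimizer. Averaging dissipates this sum, and we show that the expected dissipation in a window controls the squared diameter of \emph{all} the estimates in that window. The error caused by evaluating subgradients at different points is only linear in this diameter, so the dissipation absorbs it. The result is one supermartingale inequality, from which agreement and optimality follow together. The only limit theorem that we quote is the convergence of non-negative supermartingales.

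Several ingredients are borrowed. The Lyapunov function appears in \cite{NOP,LFF}, where it is paired with separate consensus estimates. For averaging without subgradients, quadratic dissipation was bounded over windows in \cite{NOOT} for deterministic doubly stochastic weights, and was studied in \cite{TN} for adapted random weights. These two works are the closest to our method. Our one-step identity is a weighted form of the three-point identity of proximal methods \cite{CT}, and summing along paths is the usual way to prove a Poincar\'e inequality \cite{DS}. Absorbing a first-order error into a quadratic decrease is familiar from random projection methods \cite{Nrandom,WB}. The final passage to the limit is the standard almost-supermartingale and quasi-Fej\'er argument \cite{RS,CP}, also used in \cite{AT}. What we add is Lemma~\ref{lem:window}, which holds for an arbitrary adapted process, and the observation that it can replace the entire consensus analysis.

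Section~\ref{sec:problem} gives the model and the theorem. Section~\ref{sec:window} bounds the disagreement in a window, Section~\ref{sec:descent} derives the descent inequality, and Section~\ref{sec:convergence} completes the proof. Closing remarks are in Section~\ref{sec:conclusion}.

\textbf{Notation and Basic Terminology:} We write $[n]\triangleq\{1,\ldots,n\}$, and $\ip{\cdot,\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\R^m$. The subdifferential $\partial f(u)$ of a convex function $f$ consists of the vectors $g$ with $f(v)\geq f(u)+\ip{g,v-u}$ for all $v$. A non-negative matrix is row-stochastic (column-stochastic) if each of its rows (columns) sums to one. A threshold $\gamma\in(0,1)$ is fixed throughout, and an $n\times n$ matrix $A=[a_{ij}]$ defines the edge set $\EE(A)\triangleq\{(j,i)\mid a_{ij}>\gamma\}$. A directed graph has a spanning rooted tree if some vertex reaches all the others by directed paths. We work on a probability space with a filtration $\{\F(t)\}$, and relations between random variables are meant almost surely.

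\section{Problem Formulation and Main Result}\label{sec:problem}

We first recall the model of \cite{AT} and then state the theorem.

\subsection{General Framework}

Agent $i\in[n]$ holds a function $f_i:\R^m\to\R$, and the common goal is to minimize $F\triangleq\sum_{i=1}^n f_i$.

\begin{assumption}[Objective Functions]\label{as:obj}
Each $f_i$ is convex, and $\|g\|\leq L_i$ for all $u\in\R^m$ and $g\in\partial f_i(u)$. The set $\Z$ of minimizers of $F$ is non-empty.
\end{assumption}

We let $L\triangleq\sum_{i=1}^nL_i$ and $F^*\triangleq\min F$. In \cite{AT} the subgradients are bounded in the $\ell_\infty$ norm, which only changes the constants $L_i$. The subgradient inequality shows that $f_i$ is $L_i$-Lipschitz.

Starting at a time $t_0\geq1$ from arbitrary points $\bx_i(t_0)\in\R^m$, the agents run
\begin{align}\label{eq:dyn}
\bx_i(t+1)=\sum_{j=1}^n w_{ij}(t+1)\bx_j(t)-\alpha(t)\bg_i(t),\qquad \bg_i(t)\in\partial f_i(\bx_i(t)),
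\end{align}
where $W(t)=[w_{ij}(t)]$ is a random matrix and $\alpha(t)>0$ is a deterministic step-size. As is implicit in \cite{AT}, the choice of $\bg_i(t)$ is $\F(t)$-measurable.

\subsection{Our Contribution}

The hypotheses on the network are exactly those of \cite{AT}.

\begin{assumption}[Stochasticity]\label{as:stoch}
The sequence $\{W(t)\}$ is adapted to $\{\F(t)\}$, and for all $t\geq t_0$:
\begin{enumerate}[(a)]
\item $W(t)$ is row-stochastic;
\item $\E[W(t+1)\mid\F(t)]$ is column-stochastic.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conditional $B$-Connectivity]\label{as:conn}
There is an integer $B\geq1$ such that:
\begin{enumerate}[(a)]
\item $w_{ii}(t)>\gamma$ for all $i\in[n]$ and $t\geq t_0$;
\item for all $k\geq t_0$, the random graph $\G_B(k)$ on $[n]$ with edge set
$\bigcup_{\tau=kB+1}^{(k+1)B}\EE\big(\E[W(\tau)\mid\F(kB)]\big)$
has a spanning rooted tree.
\end{enumerate}
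\end{assumption}

Our hypothesis on the step-sizes is weaker than theirs.

\begin{assumption}[Step-sizes]\label{as:step}
$\sum_{t\geq t_0}\alpha(t)=\infty$ and $\sum_{t\geq t_0}\alpha^2(t)<\infty$.
\end{assumption}

The following statement therefore contains \cite[Theorem~1]{AT}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:obj}--\ref{as:step} hold. For every initial condition of \eqref{eq:dyn}, there is a random vector $z^*$ with values in $\Z$ such that, almost surely, $\lim_{t\to\infty}\bx_i(t)=z^*$ for all $i\in[n]$.
\end{theorem}

The new proof has two by-products.

\textbf{1. Irregular step-sizes:} In addition to Assumption~\ref{as:step}, \cite{AT} requires $\alpha(t)/\alpha(t+1)\to1$ and $\alpha(t)\leq Kt^{-\beta}$ for some $K,\beta>0$. Neither condition is needed. For instance, $\alpha(t)=(2+(-1)^t)/t$ is admissible.

\textbf{2. Polynomial constants:} Let Assumptions~\ref{as:obj}--\ref{as:conn} hold, let the step-size be a constant $\alpha$, and put $\hat{\bx}_N\triangleq\frac1N\sum_{k=t_0}^{t_0+N-1}\bx_1(kB)$. We will see that, for every $z\in\Z$,
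\begin{align}\label{eq:rate}
\E[F(\hat{\bx}_N)]-F^*\leq\frac{\sum_{i=1}^n\E[\|\bx_i(t_0B)-z\|^2]}{2\alpha BN}+\frac{72\,n^2B^2L^2}{\gamma^2}\,\alpha .
\end{align}
By comparison, the mixing constant behind the estimates of \cite{AT} (Lemma~3 there) is smaller than $\gamma^{n^2B}$.

\section{Disagreement Over a Time Window}\label{sec:window}

We cut time into windows of length $B$. For $k\geq t_0$, let $I_k\triangleq\{kB,\ldots,(k+1)B-1\}$ and $\E_k[\,\cdot\,]\triangleq\E[\,\cdot\mid\F(kB)]$. The \emph{diameter} and the \emph{dissipation} of window $k$ are
\begin{align*}
\Delta_k&\triangleq\max\big\{\|\bx_i(t)-\bx_j(s)\| \;:\; i,j\in[n],\ kB\leq s,t\leq(k+1)B\big\},\\
S_k&\triangleq\sum_{t\in I_k}\sum_{i,j=1}^n w_{ij}(t+1)\|\bx_i(t+1)-\bx_j(t)\|^2 .
\end{align*}
Note that $S_k$ compares \emph{new} estimates with \emph{old} ones. Its diagonal terms measure how far the agents move, and its other terms measure how much neighbors disagree.

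Within a window, the weights and the estimates may be correlated in an arbitrary way. The next lemma gets around this by moving every estimate back to the start of the window, at a cost that the diagonal terms pay for. It makes no use of \eqref{eq:dyn}.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:stoch}-(a) and \ref{as:conn} hold, and let $\{\bx_i(t)\}$, $i\in[n]$, be any adapted square-integrable processes in $\R^m$. Then, for all $k\geq t_0$,
\begin{align*}
\E_k[\Delta_k^2]\leq C\,\E_k[S_k],\qquad\text{where } C\triangleq 18n^2B/\gamma^2.
\end{align*}
\end{lemma}

\pf Put $\by_i\triangleq\bx_i(kB)$ and $\rho\triangleq\sqrt{BS_k/\gamma}$. For $kB\leq t\leq(k+1)B$, the Cauchy--Schwarz inequality and $w_{ii}>\gamma$ give
\begin{align}\label{eq:move}
\|\bx_i(t)-\by_i\|^2\leq B\sum_{s\in I_k}\|\bx_i(s+1)-\bx_i(s)\|^2\leq\rho^2 .
\end{align}
Hence $\|\by_i-\by_j\|\leq\|\bx_i(t+1)-\bx_j(t)\|+2\rho$ for all $i,j\in[n]$ and $t\in I_k$. Multiplying by $\sqrt{w_{ij}(t+1)}\leq1$, we get
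\begin{align*}
\sqrt{w_{ij}(t+1)}\,\|\by_i-\by_j\|\leq\sqrt{S_k}+2\rho\leq3\rho .
\end{align*}
Now square and apply $\E_k$. Since $\by_i$ and $\by_j$ are $\F(kB)$-measurable,
\begin{align*}
\E_k[w_{ij}(t+1)]\,\|\by_i-\by_j\|^2\leq9\,\E_k[\rho^2].
\end{align*}
Almost surely, this holds for all $i,j\in[n]$ and $t\in I_k$ at once. So $\|\by_i-\by_j\|^2\leq9\,\E_k[\rho^2]/\gamma$ for every edge $(j,i)$ of $\G_B(k)$. If directions are ignored, any two vertices of this graph are joined by a path with at most $n-1$ edges. Therefore $d\triangleq\max_{i,j}\|\by_i-\by_j\|$ satisfies $d^2\leq9(n-1)^2\E_k[\rho^2]/\gamma$. Finally, $\Delta_k\leq d+2\rho$ by \eqref{eq:move}, and so
\begin{align*}
\E_k[\Delta_k^2]\leq2d^2+8\,\E_k[\rho^2]\leq\frac{18n^2}{\gamma}\,\E_k[\rho^2]=C\,\E_k[S_k],
\end{align*}
as claimed.\qed

\section{Averaging Dynamics with Subgradient Feedback}\label{sec:descent}

We return to the iterates of \eqref{eq:dyn}. They are adapted, and row-stochasticity gives $\max_i\|\bx_i(t+1)\|\leq\max_i\|\bx_i(t)\|+L\alpha(t)$. Thus each $\bx_i(t)$ is a bounded random vector, so Lemma~\ref{lem:window} applies and the expectations below exist. For $k\geq t_0$ and $z\in\R^m$, let
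\begin{align*}
V_k(z)\triangleq\sum_{i=1}^n\|\bx_i(kB)-z\|^2,\qquad a_k\triangleq\sum_{t\in I_k}\alpha(t).
\end{align*}
The next lemma shows that, up to an error of order $a_k^2$, the expected decrease of $V_k(z)$ pays for both disagreement and suboptimality.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:obj}--\ref{as:conn}, for all $z\in\R^m$ and $k\geq t_0$,
\begin{align*}
\E_k[V_{k+1}(z)]+\frac{\E_k[\Delta_k^2]}{2C}+2a_k\big(F(\bx_1(kB))-F(z)\big)\leq V_k(z)+8CL^2a_k^2 .
\end{align*}
\end{lemma}

\pf Let $t\in I_k$. Write $\bx_j(t)-z=(\bx_i(t+1)-z)+(\bx_j(t)-\bx_i(t+1))$, expand the squared norm, and average over $j$ with the weights $w_{ij}(t+1)$. These weights sum to one, and $\sum_jw_{ij}(t+1)(\bx_j(t)-\bx_i(t+1))=\alpha(t)\bg_i(t)$ by \eqref{eq:dyn}. We obtain the identity
\begin{align}\label{eq:identity}
\sum_{j=1}^nw_{ij}(t+1)\|\bx_j(t)-z\|^2
&=\|\bx_i(t+1)-z\|^2+\sum_{j=1}^nw_{ij}(t+1)\|\bx_i(t+1)-\bx_j(t)\|^2\nonumber\\
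&\qquad+2\alpha(t)\ip{\bg_i(t),\bx_i(t+1)-z}.
\end{align}
The points $\bx_i(t+1)$ and $\bx_1(kB)$ both lie within $\Delta_k$ of $\bx_i(t)$. So the subgradient inequality and the Lipschitz property give
\begin{align}\label{eq:subgrad}
\ip{\bg_i(t),\bx_i(t+1)-z}\geq f_i(\bx_i(t))-f_i(z)-L_i\Delta_k\geq f_i(\bx_1(kB))-f_i(z)-2L_i\Delta_k .
\end{align}
Insert \eqref{eq:subgrad} into \eqref{eq:identity}, sum over $i$, and apply $\E_k$. Conditioning first on $\F(t)$ and using Assumption~\ref{as:stoch}-(b), we see that the left-hand side becomes $\E_k\big[\sum_j\|\bx_j(t)-z\|^2\big]$. When we sum over $t\in I_k$, the squared distances to $z$ telescope, leaving
\begin{align*}
V_k(z)\geq\E_k[V_{k+1}(z)]+\E_k[S_k]+2a_k\big(F(\bx_1(kB))-F(z)\big)-4La_k\E_k[\Delta_k].
\end{align*}
The lemma follows, because $\E_k[S_k]\geq\E_k[\Delta_k^2]/C$ by Lemma~\ref{lem:window} and $4La_k\Delta_k\leq\Delta_k^2/(2C)+8CL^2a_k^2$.\qed

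\section{Convergence Analysis}\label{sec:convergence}

It remains to pass to the limit. We use the fact that a non-negative supermartingale converges almost surely to a finite limit \cite[Theorem~4.2.12]{Durrett}.

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}:}
By Assumption~\ref{as:step}, $\sum_ka_k=\infty$ and $\sum_ka_k^2\leq B\sum_t\alpha^2(t)<\infty$. Fix $z\in\Z$, and consider the non-negative variables
\begin{align*}
U_k\triangleq V_k(z)+8CL^2\sum_{\ell\geq k}a_\ell^2,\qquad
Y_k\triangleq\frac{\Delta_k^2}{2C}+2a_k\big(F(\bx_1(kB))-F^*\big).
\end{align*}
Lemma~\ref{lem:descent} says that $\E_k[U_{k+1}+Y_k]\leq U_k$. Hence $\{U_k\}$ is a non-negative supermartingale, and $V_k(z)$ converges almost surely. Taking expectations and summing also gives $\E[\sum_kY_k]\leq\E[U_{t_0}]<\infty$, so $\sum_kY_k<\infty$ almost surely. Let $\Z_0$ be a countable dense subset of $\Z$. Since $\sum_ka_k=\infty$, we conclude that, with probability one,
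\begin{align}\label{eq:three}
\Delta_k\to0,\qquad\liminf_{k\to\infty}F(\bx_1(kB))=F^*,\qquad V_k(z)\text{ has a finite limit for every }z\in\Z_0 .
\end{align}

Fix a sample path that satisfies \eqref{eq:three}. The sequence $\{\bx_1(kB)\}$ is bounded and $F$ is continuous, so a subsequence converges to some $z^*\in\Z$. As $\Delta_k\to0$, every $\bx_i(kB)$ tends to $z^*$ along this subsequence. This identifies the limits in \eqref{eq:three}: $\lim_kV_k(z)=n\|z^*-z\|^2$ for all $z\in\Z_0$. For such $z$,
\begin{align*}
\limsup_{k\to\infty}\|\bx_1(kB)-z^*\|\leq\lim_{k\to\infty}\sqrt{V_k(z)}+\|z-z^*\|=(\sqrt n+1)\|z-z^*\|.
\end{align*}
By density, the right-hand side can be made arbitrarily small, so $\bx_1(kB)\to z^*$. Since $\|\bx_i(t)-\bx_1(kB)\|\leq\Delta_k$ for $t\in I_k$, we get $\bx_i(t)\to z^*$ for all $i\in[n]$. Being an almost sure limit, $z^*$ is a random vector.\qed

\noindent{\it Proof of \eqref{eq:rate}:}
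Here $a_k=\alpha B$. Take expectations in Lemma~\ref{lem:descent}, sum over $t_0\leq k<t_0+N$, and discard the non-negative terms $\E[\Delta_k^2]/(2C)$ and $\E[V_{t_0+N}(z)]$. By the convexity of $F$,
\[
2\alpha BN\big(\E[F(\hat{\bx}_N)]-F^*\big)\leq\E[V_{t_0}(z)]+8CL^2\alpha^2B^2N .
\]
Dividing by $2\alpha BN$ and substituting the value of $C$ gives \eqref{eq:rate}.\qed

\section{Conclusion and Future Research}\label{sec:conclusion}

We proved the convergence theorem of Aghajan and Touri from a single descent inequality. Each hypothesis on the network has one role. The self-loops limit how far an agent moves within a window, connectivity compares the agents at the start of the window, and conditional column-stochasticity makes the squared distances telescope.

Because Lemma~\ref{lem:window} does not depend on the update rule, it may be useful for other algorithms over dependent networks. Noisy or unbounded subgradients, and windows of random length, are natural cases to examine next.

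\end{document}
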